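\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The Rate of Convergence of Capacity in Mesh Networks\\ with a Gateway or a Shadowed Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong and Motani showed that the capacity of a Gaussian mesh network tends to that of a receive antenna array as the router power $P$ grows. We determine how fast, for $K\ge2$ full-duplex routers at fixed positions in the plane, when the destination is either one of the routers or a passive node that does not hear the source. If $K\neq3$, the gap has exact order $P^{-K/(K-1)}$ for almost every placement. If $K=3$, it is $P^{-2}$, up to a factor $\log^3P$, for every placement. The converse covers all codes and any amount of interaction among the routers. The exception at $K=3$ is attained by a new interactive decoder, in which the routers exchange their observations at half of the usual number of bits and refine only the likelihoods of a short list of candidates. The same methods apply when the destination is a router and the routers are joined by an arbitrary wired graph with symmetric link capacities. The gap is then $e^{-4\tau}$, up to a factor $\tau^3$, where $\tau$ is the fractional spanning tree packing number of the graph and is large.
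\end{abstract}

\section{Introduction}
In a mesh network, a client with little power is served by routers with a great deal of it. Ong and Motani \cite{om} proved that, as the router power $P$ tends to infinity, the capacity tends to the capacity $C_\infty$ of the antenna array formed by all the receivers. They were interested in how rates scale with $P$, and they closed by noting that different ways of reaching this limit appear to converge differently. The speed of convergence is what a designer needs, since it gives the router power that buys a prescribed part of the array gain.

Existing results leave this speed undetermined. With $K$ relays and a passive destination, the compress-forward strategy \cite{ceg,kgg} as evaluated in \cite{om} requires the product of the $K$ quantization noise variances to be at least of order $1/P$. Its gap is therefore at least of order $P^{-1/K}$. Amplify-forward has a gap of order $1/P$ in the parallel relay network \cite{sg}. The cut-set bound equals $C_\infty$ for all large $P$, and constant-gap approximations \cite{adt} cannot resolve a vanishing gap.

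Converses that improve on the cut-set bound are known for a single relay \cite{wbo,bwo,egn} and for diamond networks \cite{gll}. In those networks, no information returns to a relay. Mesh routers hear one another, so they can decode interactively. Interactive strategies have been studied, for example in \cite{dfk,eyg}, but we know of no converse that determines their speed of convergence.

We consider $K\ge2$ routers and two kinds of destination: a \emph{gateway}, which is itself one of the routers, and a \emph{shadowed} client, which hears the routers but not the source. The passive destination of \cite{om} also hears the source, and we do not treat that case. For fixed positions and large $P$, we prove the following.
\begin{itemize}
\item For $K\neq3$ and almost every placement, the gap has exact order $P^{-K/(K-1)}$.
\item For $K=3$ and every placement, the gap lies between constant multiples of $P^{-2}$ and $P^{-2}\log^3P$. The same holds for any $K$ when the gains among the routers have product form.
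\end{itemize}
We also find the exponent of the gap for a gateway on any symmetric wired backbone.

The converse starts by recoupling two conditionally independent observations at a small cost in mutual information. This idea is due to Bai, Wu and \"Ozg\"ur \cite{bwo}, following \cite{wbo}. On a single cut it yields only $P^{-2}$. To go further, we show that the uncertainties on the two sides of each cut lie near a pair of polar ellipsoids. We then combine the $K$ cuts through a Brascamp--Lieb inequality.

Both of our coding strategies compute sums over the air, in the spirit of \cite{km,ng}. The first shares the decoding work among the routers. The second uses multilevel coding \cite{ih} and obtains a gap of about $Q^2$ from observations quantized with noise variance $Q$, whereas ordinary quantization loses order $Q$. The general idea of requesting only the soft values that matter appears in collaborative decoding \cite{aswl}.

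Section~\ref{s:model} defines the model, and Section~\ref{s:geo} proves two geometric theorems. Section~\ref{s:upper} derives the upper bounds and Section~\ref{s:ach} the achievable rates. Section~\ref{s:cap} combines them, and Section~\ref{s:con} concludes.

\section{Channel Model}\label{s:model}
Routers $1,\dots,K$ are at distinct points $z_1,\dots,z_K$ of the plane. After normalization, router $j$ receives
\begin{equation}
Y_j(t)=g_jX(t)+\sum_{i=1}^Kh_{ji}X_i(t)+Z_j(t),\qquad t=1,\dots,n .
\end{equation}
The noises are independent standard Gaussians, and $g_j>0$. As in \cite{om}, $h_{jj}=0$ and $h_{ji}^2=\kappa|z_i-z_j|^{-\eta}/N_j$ with $h_{ji}>0$, where $\eta\ge2$ is the path loss exponent and $\kappa,N_j>0$. We write $\mathsf H=(h_{ji})$.

The source input $X$ is a function of a uniform message $W$, and $\E|X|^2\le n$. The router input $X_j(t)$ is a function of $Y_j(1),\dots,Y_j(t-1)$, and $\E|X_j|^2\le nP$. Symbols without a time index are vectors in $\R^n$. The destination is either one of the routers, or an extra node $0$ that never transmits and has $g_0=0$ and $h_{0i}>0$. Let $C(P)$ be the capacity in nats, and put
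\[
s=\sum_jg_j^2,\qquad C_\infty=\tfrac12\log(1+s),\qquad \Delta(P)=C_\infty-C(P)\ge0 .
\]

Define
\[
U_j=g_jX+Z_j,\qquad J_j=\sum_ih_{ji}X_i,\qquad A_j=g_jY_j-\Big(\sum_kg_kh_{kj}\Big)X_j .
\]
Router $j$ can compute $A_j$. Conversely, $A_j$ determines $Y_j$ recursively, by strict causality. Whatever the routers transmit, their signals cancel in the sum
\begin{equation}\label{e:T}
T=\sum_{j=1}^KA_j=\sum_{j=1}^Kg_jU_j=sX+\sum_{j=1}^Kg_jZ_j ,
\end{equation}
which is the sufficient statistic of the antenna array.

Let $\mathsf L_j:\R^K\to\R^2$ be the surjective map $v\mapsto(v_j,(\mathsf Hv)_j)$. It records what router $j$ sends and what it hears from the other routers. We call the placement \emph{nondegenerate} if
\begin{equation}\label{e:nd}
\sum_j\dim\mathsf L_jE\ \ge\ 2\dim E\qquad\text{for every subspace }E\subseteq\R^K .
\end{equation}
We say that the gains have \emph{product form} if $h_{ji}=h_j'h_i''$ for all routers $i\neq j$.

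Throughout, $c$ and $c'$ are positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend only on $K$ and the gains. The letters $\Gamma,\Gamma'$ denote standard Gaussian vectors, and $[V]_\delta$ is the point of $\delta\mathbb Z^n$ nearest to $V$.

We use the maximum entropy bound in the following form. Let $D$ be positive definite, and suppose that an estimate $\hat V(F)$ satisfies $\E|D^{-1}(V-\hat V)|^2=O(n)$. Then
\begin{equation}\label{e:me}
h(V|F)\le\log\det D+O(n),\qquad H([V]_\delta|F)\le\log\det(D/\delta)+O(n)\quad\text{if }D\succeq\delta I .
\end{equation}
The second bound follows from the first on adding to $[V]_\delta$ an independent vector uniform on a cube of side $\delta$.

\section{Two Geometric Theorems}\label{s:geo}
\subsection{Vectors That Cannot Be Correlated Lie Near Polar Ellipsoids}
For a random vector $V\in\R^n$ with finite second moment, let $\mathcal M(V)$ be the set of matrices $\E[V\Gamma^\top]$ over all couplings of $V$ and $\Gamma$. This set is bounded and convex, contains $0$, and is invariant under right multiplication by orthogonal matrices.

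\begin{thm}\label{t:polar}
Let $A,B\in\R^n$ be independent, with finite second moments and finite differential entropies. Let $\delta>0$ and $m\ge n$, and suppose that $\tr(M^\top M')\le m\delta^2$ for all $M\in\mathcal M(A)$ and $M'\in\mathcal M(B)$. Then, for an absolute constant $c$,
\begin{subequations}
\begin{align}
h(A)+h(B)&\le2n\log\delta+cm,\label{e:p1}\\
h(A)-H([A]_\delta)+H([B]_\delta)&\le n\log\delta+cm,\label{e:p2}\\
H\big([A]_\delta\,\big|\,[A+B]_\delta\big)&\le cm.\label{e:p3}
\end{align}
\end{subequations}
\end{thm}

\emph{Proof:} Put $w(V)=\sup\{\tr M:M\in\mathcal M(V)\}$. Talagrand's inequality $W_2^2(V,\Gamma)\le2D(V\|\Gamma)$ \cite{tal} expands to $h(V)-h(\Gamma)\le w(V)-n$. Apply it to $V+\Gamma$, with $\Gamma$ independent of $V$. Since $w(V+\Gamma)\le w(V)+n$, we get
\begin{equation}\label{e:sud}
I(V;V+\Gamma)\le w(V).
\end{equation}

We choose the ellipsoids by maximizing a determinant, as in Lewis's lemma \cite{lewis}. Add to the closure of $\mathcal M(B)$ an operator norm ball of small radius, and let $S$ maximize the determinant over the resulting compact convex set. By polar decomposition and orthogonal invariance, we may take $S$ positive definite. First-order optimality gives $\tr(S^{-1}M')\le n$ for all $M'\in\mathcal M(B)$, that is, $w(S^{-1}B)\le n$. If the radius is small enough, the hypothesis gives $w(SA)\le2m\delta^2$.

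With fresh independent noises, set
\[
\tilde A=A+\delta^2S^{-1}\Gamma,\qquad \tilde B=B+S\Gamma' .
\]
By \eqref{e:sud}, $I(A;\tilde A)\le2m$ and $I(B;\tilde B)\le n$. Hence $h(A)\le2m+h(\delta^2S^{-1}\Gamma)$ and $h(B)\le n+h(S\Gamma')$. Adding these gives \eqref{e:p1}.

Let $Q$ project onto the eigenspaces of $S$ with eigenvalue at least $\delta$. Put $Q^\perp=I-Q$ and $\bar S=QS+\delta Q^\perp$. Estimate $A$ by $Q\tilde A+Q^\perp[A]_\delta$, and use \eqref{e:me} with $D=\delta^2\bar S^{-1}$. This gives
\[
h(A)-H([A]_\delta)=h(A|[A]_\delta)\le2m+h(A|[A]_\delta,\tilde A)\le2n\log\delta-\log\det\bar S+cm .
\]
Estimating $B$ by $\tilde B$, with $D=\bar S$, gives $H([B]_\delta)\le\log\det\bar S-n\log\delta+cn$. Adding proves \eqref{e:p2}.

Finally, $Q\tilde A+Q^\perp([A+B]_\delta-\tilde B)$ estimates $A$ with mean squared error $O(n\delta^2)$. So $H([A]_\delta\,|\,[A+B]_\delta,\tilde A,\tilde B)\le cn$. Removing $(\tilde A,\tilde B)$ from the conditioning costs at most $I(A,B;\tilde A,\tilde B)\le3m$, which proves \eqref{e:p3}. \done

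\subsection{Almost Every Placement Is Nondegenerate Unless $K=3$}
\begin{thm}\label{t:gen}
If $K\ge2$ and $K\neq3$, then Lebesgue-almost every placement is nondegenerate. For even $K$, it suffices that $\det\mathsf H_{\mathcal S,\mathcal S^c}\neq0$ for one set $\mathcal S$ of $K/2$ routers.
\end{thm}

\emph{Proof:} Scaling the rows of $\mathsf H$ does not affect \eqref{e:nd}, so we take $h_{ji}=|z_i-z_j|^{-\eta/2}$, which is symmetric. Consider a minor of $\mathsf H$ whose row and column sets are disjoint. It is real-analytic on the connected space of placements. It is nonzero when each row router is very close to its own column router and the pairs are far apart. So for almost every placement, all such minors are nonzero. Write $d_j=\dim\mathsf L_jE$.

Let $K$ be even and $\det\mathsf H_{\mathcal S,\mathcal S^c}\neq0$. Then $(\mathsf L_j)_{j\in\mathcal S}$ is injective, so $\dim E\le\sum_{j\in\mathcal S}d_j$. By symmetry the same holds for $\mathcal S^c$, and \eqref{e:nd} follows.

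Now let $K=2r+1\ge5$, with all the above minors nonzero. If $|\mathcal S|=r$ and $k\notin\mathcal S$, the map $v\mapsto((\mathsf L_jv)_{j\in\mathcal S},v_k)$ is injective. Hence
\begin{equation}\label{e:dim}
\dim E\le\sum_{j\in\mathcal S}d_j+\dim\{v_k:v\in E\}.
\end{equation}
Suppose that $E$ violates \eqref{e:nd}. Sort the dimensions as $d_{(1)}\le\dots\le d_{(K)}$, and let $\sigma$ be the sum of the first $r$. Then $\dim E\le\sigma+\min(1,d_{(r+1)})$ and $\sum_jd_j\ge2\sigma+d_{(K)}$. The violation forces $\dim E=\sigma+1$ and $d_{(r+1)}=\dots=d_{(K)}=1$. It then reads $\sigma+r+1<2\sigma+2$. Thus every $d_j$ equals $1$, and $\dim E=r+1$.

By \eqref{e:dim}, no coordinate $v_k$ vanishes on $E$. So $(\mathsf Hv)_k$ is a fixed multiple of $v_k$ on $E$, and $\mathsf H+D$ has rank at most $r$ for some diagonal $D$. For each split of $\{1,\dots,2r\}$ into halves $\mathcal S,\mathcal S'$, the minor with rows $\mathcal S\cup\{K\}$ and columns $\mathcal S'\cup\{K\}$ vanishes. This means
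\[
D_{KK}=\mathsf H_{K,\mathcal S'}\,\mathsf H_{\mathcal S,\mathcal S'}^{-1}\,\mathsf H_{\mathcal S,K}.
\]
Every entry of the inverse is nonzero. Comparing two different splits, which exist because $r\ge2$, gives a nontrivial relation
\begin{equation}\label{e:rel}
\sum_{i<k<K}c_{ik}\,|z-z_i|^{-\eta/2}|z-z_k|^{-\eta/2}=0\qquad\text{at }z=z_K .
\end{equation}
The coefficients depend only on $z_1,\dots,z_{K-1}$. By analyticity and Fubini's theorem, it remains to show that \eqref{e:rel} cannot hold for all $z$.

Slit the complex plane along disjoint parallel rays from the $z_i$, and choose branches $\phi_i(z)=(z-z_i)^{-\eta/4}$. If $\sum c_{ik}|\phi_i\phi_k|^2$ vanishes identically, then by polarization so does $\sum c_{ik}\phi_i(z)\phi_k(z)\overline{\phi_i(z')\phi_k(z')}$. Fix $i<k$, divide by $\phi_i(z)\overline{\phi_k(z')}$, and let $z\to z_i$ and $z'\to z_k$. Only the term with indices $i,k$ survives, so $c_{ik}=0$. This holds for every pair, which is a contradiction. \done

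\section{Upper Bounds on the Capacity}\label{s:upper}
\subsection{In Every Mesh Network}\label{s:up1}
Let $P\ge2$. We may assume $\Delta(P)<1/2$. Fix $\epsilon\in(\Delta(P),1/2)$ and put $\delta=\epsilon^{1/4}$. Choose a code with rate $R\le C_\infty$, decision $\hat W$ and error probability $P_e$ such that
\begin{equation}\label{e:code}
nC_\infty-(1-P_e)nR+\log2\le n\epsilon .
\end{equation}
Let $\mathbf Y$ collect all outputs, including $Y_0$ if present, and let $\mathbf Y_{-j}$ omit $Y_j$. For a router $j$, put $B_j=T-A_j$, which is a function of $\mathbf Y_{-j}$. Our aim is to apply Theorem~\ref{t:polar} to $A_j$ and $B_j$.

\paragraph{Making the two sides independent.}
Let $V_j=\sum_{k\neq j}h_{kj}\big(Y_k-\sum_{i\neq j}h_{ki}X_i\big)$, where $k$ runs over all other receivers. Both $J_j$ and $V_j$ are functions of $\mathbf Y_{-j}$. In the logarithm of the density of $\mathbf Y$ given $W$, the only terms that involve both $Y_j$ and $\mathbf Y_{-j}$ are $\ip{Y_j}{J_j}+\ip{X_j}{V_j}$. We cancel them with a Hubbard--Stratonovich variable. With fresh noises, let
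\[
F_j=\big(Y_j+J_j+\Gamma,\ X_j+V_j+\Gamma'\big),\qquad G_j=(W,\hat W,F_j).
\]
The density of $F_j$ given $\mathbf Y$ contributes the same two terms with the opposite sign. Also, $\hat W$ is a function of $Y_j$ alone or of $\mathbf Y_{-j}$ alone. Therefore $Y_j$ and $\mathbf Y_{-j}$ are independent given $G_j$.

Let $\Pi_j=([X_j]_1,[J_j]_1)$. The vector $F_j$ differs from $\big(2J_j,(1+\sum_kh_{kj}^2)X_j\big)$ by a combination of the $U_k$ and the fresh noises, whose second moment is $O(n)$. So \eqref{e:me} and $H(\hat W)\le nC_\infty$ give
\begin{equation}\label{e:swap}
H(\Pi_j|G_j)=O(n),\qquad I(\mathbf Y;G_j|W,\Pi_j)=O(n).
\end{equation}
Write $\Var$ for the trace of the covariance matrix. Both $A_j$ and $B_j$ are linear in $X_j$, $J_j$ and the $U_k$, so the same observation gives
\begin{equation}\label{e:var}
\E\big[\Var(A_j|G_j)+\Var(B_j|G_j)\big]=O(n).
\end{equation}

Given $W$ and all earlier outputs, $(A_j(t),B_j(t))$ is Gaussian with a fixed nonsingular covariance. Hence $h(A_j,B_j|W)\ge-O(n)$. By \eqref{e:swap}, $I(\mathbf Y;G_j|W)\le H(\Pi_j)+O(n)\le n\log P+O(n)$. Thus
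\begin{equation}\label{e:low}
h(A_j|G_j)+h(B_j|G_j)\ge-n\log P-O(n).
\end{equation}
In particular, the conditional entropies are finite for almost every value of $G_j$.

\paragraph{Using the decoder.}
Let $\gamma$ be the law of $\mathbf Y$ when the routers use the same maps and the source sends independent standard Gaussians. Strict causality makes $\mathbf Y$ a bijective function of $(U_k)_k$. The log-likelihood ratio of the law of $\mathbf Y$ given $W$ against $\gamma$ is therefore
\[
\imath=nC_\infty+\ip XT-\frac s2|X|^2-\frac{|T|^2}{2(1+s)} .
\]
The power constraint gives $\E\imath\le nC_\infty$. We have $\E e^{-\imath}=1$. Since the decoding regions partition the output space, we also have $\E[e^{-\imath}1\{\hat W=W\}]=e^{-nR}$. It follows that $\E\exp(-\imath+nR\,1\{\hat W=W\})\le2$. Define
\[
\Phi=\log\E[e^{-\imath}|G_j]+\E[\imath|G_j]\ \ge0 .
\]
The event $\hat W=W$ is determined by $G_j$. So Jensen's inequality and \eqref{e:code} give $\E\Phi\le n\epsilon$.

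\paragraph{Recoupling.}
Fix a value of $G_j$. Then $-\imath$ equals $\ip{A_j}{B_j}/(1+s)$, plus a function of $A_j$, plus a function of $B_j$. Let $(A,B)$ be any coupling of the two conditional laws. The Donsker--Varadhan inequality gives
\begin{equation}\label{e:dv}
\Phi\ge\frac{\E\ip{A-\E A}{B-\E B}}{1+s}-I(A;B).
\end{equation}

Take $M\in\mathcal M(A)$ and $M'\in\mathcal M(B)$. Let $\Gamma,\Gamma'$ have correlation $\rho=\delta^2$ in each coordinate. Generate $A$ from $\Gamma$, and separately $B$ from $\Gamma'$, through couplings that realize $M$ and $M'$. Then $I(A;B)\le-\frac n2\log(1-\rho^2)\le n\rho^2$. Expand $\E[A|\Gamma]$ and $\E[B|\Gamma']$ in Hermite polynomials. The linear parts are $M\Gamma$ and $M'\Gamma'$, and degree $k$ enters the covariance with weight $\rho^k$. Hence
\[
\E\ip{A-\E A}{B-\E B}\ge\rho\tr(M^\top M')-\rho^2(\Var A+\Var B).
\]
By \eqref{e:dv}, the hypothesis of Theorem~\ref{t:polar} holds with
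\[
m=(1+s)(\Phi/\epsilon+n)+\Var(A_j|G_j)+\Var(B_j|G_j),
\]
and $\E m=O(n)$. So \eqref{e:p1}--\eqref{e:p3} hold for $(A_j,B_j)$ conditionally on $G_j$, with $O(n)$ in place of $cm$. Comparing \eqref{e:p1} with \eqref{e:low} gives $\delta^2\ge c/P$. Letting $\epsilon$ decrease to $\Delta(P)$ proves our first bound.

\begin{thm}\label{t:up1}
For every placement of $K\ge2$ routers and every $P\ge2$, we have $\Delta(P)\ge cP^{-2}$.
\end{thm}

\subsection{In the Nondegenerate Mesh Network}\label{s:up2}
We keep the same code. Every entropy in this subsection is conditioned on $W$, which we omit. Put
\[
\Pi=(\Pi_1,\dots,\Pi_K),\quad\Theta=[T]_\delta,\quad\Lambda=n\log(1/\delta),\quad e_j=h(A_j|\Pi_j),\quad u_j=H([A_j]_\delta|\Pi_j).
\]
By \eqref{e:swap}, replacing the condition $G_j$ by $\Pi_j$ changes an entropy involving functions of $\mathbf Y$ by $O(n)$. So \eqref{e:p2} and \eqref{e:p3} become
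\begin{equation}\label{e:two}
e_j-u_j+H([B_j]_\delta|\Pi_j)\le-\Lambda+O(n),\qquad H([A_j]_\delta|\Theta,\Pi_j)=O(n).
\end{equation}

\paragraph{What one router sees.}
The vector $A_j$ has second moment $O(nP)$. It determines $X_j$ and $Y_j=J_j+U_j$. With $C_j=\frac12\log P$, we therefore have
\begin{equation}\label{e:in}
H(\Pi_j)+e_j=h(A_j)+H(\Pi_j|A_j)\le nC_j+O(n).
\end{equation}
Since $T=A_j+B_j$, we also have $H(\Theta|\Pi_j)\le u_j+H([B_j]_\delta|\Pi_j)+O(n)$. Together with \eqref{e:two}, this gives
\begin{equation}\label{e:one}
H(\Pi_j,\Theta)\le nC_j+2(u_j-e_j)-\Lambda+O(n).
\end{equation}

\paragraph{What all routers see.}
Conditioning on the past as before,
\[
-O(n)\le h(A_1,\dots,A_K)\le H(\Pi)+\sum_je_j .
\]
Next, $\mathbf Y_{-j}$ determines $X_i$ for $i\neq j$, and $F_j$ determines $X_j$ up to mean squared error $O(n)$. So $H(\Pi|G_j,\mathbf Y_{-j})=O(n)$. By conditional independence,
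\[
H([A_j]_\delta|\Pi,\mathbf Y_{-j})\ge H([A_j]_\delta|G_j,\mathbf Y_{-j})-O(n)=H([A_j]_\delta|G_j)-O(n)\ge u_j-O(n).
\]
The second part of \eqref{e:two} and the chain rule now give
\[
H(\Theta|\Pi)\ge H([A_1]_\delta,\dots,[A_K]_\delta|\Pi)-O(n)\ge\sum_ju_j-O(n).
\]
Therefore
\begin{equation}\label{e:all}
H(\Pi,\Theta)\ge\sum_j(u_j-e_j)-O(n).
\end{equation}

\paragraph{Combining the cuts.}
The maps $\mathsf L_j$ with exponents $1/2$ meet the Brascamp--Lieb scaling condition, and \eqref{e:nd} is the finiteness criterion of \cite{bcct}. In entropy form \cite{cce}, the conclusion is that
\[
2h(V)\le\sum_jh(\mathsf L_jV)+c
\]
for every random $V\in\R^K$ with finite entropy and second moment. By the chain rule, this extends to $n$ letters and to conditional entropies, with constant $cn$.

Apply it, given $\Theta$, to $V=([X_1]_1,\dots,[X_K]_1)$ plus independent noise uniform on a unit cube. By \eqref{e:me}, $h(V|\Theta)\ge H(\Pi|\Theta)-O(n)$ and $h(\mathsf L_jV|\Theta)\le H(\Pi_j|\Theta)+O(n)$. Hence
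\begin{equation}\label{e:bl}
2H(\Pi|\Theta)\le\sum_jH(\Pi_j|\Theta)+O(n).
\end{equation}
Equivalently, $2H(\Pi,\Theta)+(K-2)H(\Theta)\le\sum_jH(\Pi_j,\Theta)+O(n)$. Insert \eqref{e:one}, \eqref{e:all} and $H(\Theta)\ge h(T)+\Lambda\ge\Lambda-O(n)$. The unknown quantities $u_j-e_j$ cancel, leaving
\begin{equation}\label{e:final}
2(K-1)\log(1/\delta)\le\sum_jC_j+O(1).
\end{equation}
Since $\epsilon=\delta^4$, we obtain the second bound.

\begin{thm}\label{t:up2}
For every nondegenerate placement and every $P\ge2$, we have $\Delta(P)\ge cP^{-K/(K-1)}$.
\end{thm}

\section{Achievable Rates}\label{s:ach}
\subsection{Adding over the Air}\label{s:add}
We use many frames of length $n$, with $n\to\infty$ for fixed $P$. During each frame, the routers process the preceding one. By \eqref{e:T}, their transmissions do not disturb the statistic $T$ of the current frame. Once decoded, a message reaches a shadowed destination in $O(n/\log P)$ channel uses, with one router transmitting at a time.

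The codes are random, and in the ensemble the source symbols are independent Gaussians. As usual, we lower their variance by an arbitrarily small amount, replace a codeword of excessive power by zero, and fix a good realization of the shared randomness at the end. The routers will obey a peak power constraint.

To add real vectors, the routers use subtractive dithering with step $\delta$. For example, router $j$ forms the integer vector $a_j=[A_j/\delta+D_j]_1$, where the $D_j$ are fresh uniform dithers known to all. Then $\delta\sum_j(a_j-D_j)=T+\xi$. The error $\xi$ is independent of the signals of the frame. Its coordinates are independent, and each is a sum of $K$ independent variables uniform on $[-\delta/2,\delta/2]$. The integer vectors are added by means of the following lemma.

\begin{lem}\label{l:add}
There is an absolute constant $c$ with the following property. Let $r,\sigma\ge1$ and $k\log\frac q{c\sigma}>d\log(cr)$. Then there is a map $\varphi:\mathbb Z^d\to[0,q)^k$, additive modulo $q$, such that $\varphi(a)+e\bmod q$ determines $a$ whenever $|a|\le r\sqrt d$ and $|e|\le\sigma\sqrt k$.
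\end{lem}

\emph{Proof:} Let $\varphi(a)=\Xi a\bmod q$, where $\Xi$ has independent entries uniform on $[0,q)$. For $a\neq0$, the point $\varphi(a)$ is uniform on the torus. It lies within $2\sigma\sqrt k$ of zero with probability at most $(c\sigma/q)^k$. There are at most $(cr)^d$ integer vectors with $|a|\le2r\sqrt d$, so a union bound completes the proof. \done

We take $q=c\sqrt P$ with $c$ small. The vector $e$ will be linear in the $U_j$, so $\sigma=O(1)$ suffices with probability tending to one. Thus a sum of length $d$ and norm at most $r\sqrt d$ costs
\begin{equation}\label{e:cost}
k=\frac{d\log(cr)}{\frac12\log P-O(1)}+O(1)
\end{equation}
noisy real additions. Only the sum must be bounded, not the individual terms.

\subsection{In Every Mesh Network}
Split each frame into $K$ equal parts with separate Gaussian codebooks, and let router $j$ decode part $j$. It needs $\sum_ia_i^{(j)}$, where $a_i^{(j)}$ is the $j$th part of $a_i$. Here $d=n/K$ and $r=O(1/\delta)$.

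Choose $v_1,\dots,v_K\in\R^{K-1}$ such that any $K-1$ of them are linearly independent. Fix a coordinate $l$. Over $K-1$ channel uses, router $i$ sends the unique vector $\mathbf x_i$ with
\[
h_{ji}\ip{v_j}{\mathbf x_i}=\varphi\big(a_i^{(j)}\big)_l\qquad\text{for all }j\neq i .
\]
Its amplitude is $O(q)$. Router $j$ takes the inner product of its received vector with $v_j$ and adds its own term. Modulo $q$, it obtains $\varphi(\sum_ia_i^{(j)})_l+\ip{v_j}{U_j}$.

So $K-1$ channel uses deliver one noisy addition to each of the $K$ routers. By \eqref{e:cost}, the additions and the forwarding fit into one frame if
\[
\frac{K-1}K\log\frac1\delta\le\frac12\log P-c .
\]
This allows $\delta^2=O(P^{-K/(K-1)})$. A Gaussian codebook on the channel $X\mapsto T+\xi$ achieves at least $\frac12\log\big(1+s^2/(s+K\delta^2/12)\big)=C_\infty-O(\delta^2)$. This proves the next theorem.

\begin{thm}\label{t:ach1}
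For every placement of $K\ge2$ routers and all large $P$, we have $\Delta(P)\le cP^{-K/(K-1)}$.
\end{thm}

\subsection{In the Mesh Network with Product Gains}\label{s:list}
Suppose that $h_{ji}=h_j'h_i''$. Router $i$ sends $\varphi(a_i)/h_i''$. Router $j$ divides its output by $h_j'$ and adds its own term. Each channel use now delivers the same addition to all routers. They can therefore all learn $T$ with noise variance $O(1/P)$. Decoding from this alone would leave a gap of order $1/P$. We show that $O(1)$ further nats per symbol reduce it to nearly $P^{-2}$.

\paragraph{The code.}
Let $\ell$ be large, and put
\[
b=\lceil\log_2(\ell(1+s)^\ell)\rceil=O(\ell),\qquad\omega=\frac{\log\ell}\ell .
\]
A frame consists of $N$ blocks of length $\ell$. Each block has its own constellation of $2^b$ independent points from $\mathcal N(0,I_\ell)$, labeled by bits $\beta_1,\dots,\beta_b$. For each $i$, the bits $\beta_i$ of the $N$ blocks form a codeword of an independent, uniformly random binary code.

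In this subsection we divide $A_j$ and $T$ by $\sqrt s$ and look at one block. If the point $x$ is sent, then $T=\sqrt s\,x+\Gamma\in\R^\ell$. With $\mu=\sqrt s/(1+s)$ and $\lambda=s/(2(1+s))$, the likelihood ratio against $\mathcal N(0,(1+s)I)$ is
\[
L_t(x)=(1+s)^{\ell/2}\exp\Big(\sqrt s\ip xt-\frac s2|x|^2-\lambda|t|^2\Big).
\]
As a function of $x$, it is the density of $\nu_t=\mathcal N(\mu t,I/(1+s))$ with respect to $\mathcal N(0,I)$.

\paragraph{The decoder.}
The routers first add the $A_j$ with step $2/(K\sqrt\ell)$. They all obtain $\hat T=T+\xi$, where the coordinates of $\xi$ are independent, centered and bounded by $\ell^{-1/2}$. Write $L=L_T$ and $\hat L=L_{\hat T}$. Direct calculation gives
\begin{equation}\label{e:id}
L(x)=\hat L(x)\exp\big(\sqrt s\ip{x-\mu\hat T}{T-\hat T}-\lambda|\xi|^2\big),\qquad L^2=e^{2\lambda|\xi|^2}\hat L\,L_{T-\xi}.
\end{equation}

To \emph{refine} a point $x$, the routers add the numbers $\ip{x-\mu\hat T}{A_j}$ with step $\ell^{-2}$, using dithers reserved for that point. They insert the result in \eqref{e:id} and replace $|\xi|^2$ by its mean. This yields
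\begin{equation}\label{e:ref}
\tilde L(x)=L(x)\,e^{\alpha+O(\ell^{-2})},\qquad\alpha=\lambda(|\xi|^2-\E|\xi|^2).
\end{equation}

Decoding proceeds in stages $i=1,\dots,b$. At stage $i$ the bits $\beta_1,\dots,\beta_{i-1}$ are known. The points consistent with them form two sets $\mathcal C_0,\mathcal C_1$, according to the $i$th bit, each of size $M=2^{b-i}$. Call such a point \emph{heavy} if $\hat L(x)>\omega M$. The routers refine each heavy point that has not been refined before. They replace the contribution of the other points by its estimated mean. Specifically, for $v\in\{0,1\}$ they compute
\[
\hat y_v=\frac1M\sum_{x\in\mathcal C_v\text{ heavy}}\tilde L(x)+\pi_M(\hat T),\qquad\text{where }\pi_M(t)=\ell^{-2}+\nu_t\{\hat L\le\omega M\},
\]
and
\[
\hat p_v=(1-\ell^{-2})\frac{\hat y_v}{\hat y_0+\hat y_1}+\frac{\ell^{-2}}2 .
\]
They decode the $i$th binary code by maximizing the product of the $\hat p$ over the blocks.

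To bound the probability of a first error, we may supply the correct earlier bits and the correct sums. The blocks are then independent and identically distributed. For a wrong codeword, the product of the $2\hat p$ has mean one. By Markov's inequality and the law of large numbers, stage $i$ supports any rate below $\E\log2\hat p_{\beta_i}$ per block. A stage at which this quantity is not positive is given rate zero.

\paragraph{The cost.}
The points that were not sent are independent of $(T,\xi)$. Given $(T,\xi)$ and a function $\psi\ge0$, the expected sum of $\psi$ over those of them that are ever refined is at most
\[
\sum_M2M\,\E_{x\sim\mathcal N(0,I)}\big[\psi(x)1\{\hat L(x)>\omega M\}\big]\le\frac4\omega\E_{\nu_{\hat T}}\psi .
\]
Here and below, $M$ runs over $1,2,4,\dots,2^{b-1}$. Taking $\psi=1$ shows that at most $1+4/\omega$ points per block are refined on average. Taking $\psi=\ip{x-\mu\hat T}T^2$ shows that the resulting integer sums have total second moment $\ell^{O(1)}$ per block.

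Let $m_i$ be the mean number of points per block first refined at stage $i$. With probability tending to one, the sums of stage $i$ can be padded with zeros to length $d_i=\lceil N(m_i+1/b)\rceil$ and have norm at most $\ell^{O(1)}\sqrt{d_i}$. All the refinements together contribute $O(N\omega^{-1}\log\ell)=O(n)$ to the numerator of \eqref{e:cost}. The first addition contributes $n(\frac12\log\ell+O(1))$. So everything fits into one frame when $\ell=\lfloor cP\rfloor$ with $c$ small.

\paragraph{The rate.}
Let $y_v=M^{-1}\sum_{x\in\mathcal C_v}L(x)$. The posterior law of $\beta_i$, given $T$, the constellation and the earlier bits, is $p_v=y_v/(y_0+y_1)$. The product of $2p_{\beta_i}$ over the stages telescopes to $L(x^*)/(2^{-b}\sum_xL(x))$, where $x^*$ is the point sent. We have $\E\log L(x^*)=\ell C_\infty$ and $\E L(x^*)=(1+s)^\ell$, while $\E L(x)=1$ for every other point. By Jensen's inequality and the choice of $b$,
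\begin{equation}\label{e:rate}
\sum_i\E\log2\hat p_{\beta_i}\ge\ell C_\infty-\frac1\ell-\sum_M\E D(p\|\hat p).
\end{equation}

\begin{lem}\label{l:loss}
$\sum_M\E D(p\|\hat p)=O(\ell^{-1}\log^3\ell)$.
\end{lem}

\emph{Proof:} \emph{Step 1: a typical event.} Let $\varepsilon_\ell=c\sqrt{(\log\ell)/\ell}$ with $c$ large. By Hoeffding's inequality and the chi-square tail bound, the event
\[
|T|^2\ge\ell/2,\qquad|\ip T\xi|\le\varepsilon_\ell|T|,\qquad|\alpha|\le\varepsilon_\ell
\]
fails with probability $O(\ell^{-3})$. Since $D(p\|\hat p)\le\log(2\ell^2)$, failure contributes $O(1/\ell)$ to the sum. From now on, fix $(T,\xi)$ in this event.

\emph{Step 2: stability of $\pi_M$.} Let $f(a)$ be the probability that $a+\Gamma$ lies in a fixed set. The mean of $\Gamma$, conditioned on an event of probability $f$, has norm at most $\sqrt{2\log(1/f)}$. Hence $|\nabla f|\le f\sqrt{2\log(1/f)}$, and $\log(f+\ell^{-2})$ is $O(\sqrt{\log\ell})$-Lipschitz.

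The event $\hat L(x)\le\omega M$ depends on $x$ only through $|\hat T-\sqrt s\,x|$. Under each of $\nu_{T-\xi}$, $\nu_T$ and $\nu_{T+\xi}$, the vector $\hat T-\sqrt s\,x$ is Gaussian with covariance $2\lambda I$. Its mean is $T/(1+s)$ plus a bounded multiple of $\xi$, and so has norm $|T|/(1+s)+O(\varepsilon_\ell)$. By rotation invariance, uniformly in $M$,
\begin{equation}\label{e:pi}
\pi_M(T\pm\xi)=\pi_M(T)\exp\big(O(\ell^{-1/2}\log\ell)\big).
\end{equation}

\emph{Step 3: one stage.} Write $y_v=y_v^++y_v^-$, where $y_v^+$ is the contribution of the heavy points, and put $\pi=\pi_M(T)$. By \eqref{e:ref} and \eqref{e:pi}, we have $D(p\|\hat p)\le D(p\|p')+O(\ell^{-2})$, where $p'_v$ is proportional to $y_v^++e^\theta\pi$ and $|\theta|=O(\ell^{-1/2}\log\ell)$. The $O(\ell^{-2})$ terms sum to $O(1/\ell)$.

For any positive vector $y'$ proportional to $p'$,
\[
(y_0+y_1)D(p\|p')\le\sum_v\Big(y_v\log\frac{y_v}{y_v'}-y_v+y_v'\Big)\le\sum_v\frac{(y_v-y_v')^2}{y_v'} .
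\]
Use the better of $y_v'=y_v^++e^\theta\pi$ and $y_v'=e^{-\theta}y_v^++\pi$. This gives
\begin{equation}\label{e:split}
(y_0+y_1)D(p\|p')\le c\sum_v\frac{(y_v^--\pi)^2}\pi+c\,\frac{\log^2\ell}\ell\min(\pi,y_0^++y_1^+).
\end{equation}
Let $\E_0$ denote expectation with the $2M$ points drawn independently from $\mathcal N(0,I)$. Their true law given $(T,\xi)$ has density $(y_0+y_1)/2$ with respect to this one. So it suffices to sum the $\E_0$-mean of the right side of \eqref{e:split} over $M$.

\emph{Step 4: the first term.} We have $\E_0y_v^-=\pi-\ell^{-2}$. By the second identity in \eqref{e:id}, the variance of $y_v^-$ is at most $cM^{-1}\E_{\nu_{T-\xi}}[\hat L\,1\{\hat L\le\omega M\}]$. Let $F(x)=\nu_{T-\xi}\{\hat L\le\hat L(x)\}$, which is uniform on $[0,1]$ under $\nu_{T-\xi}$. If $\hat L(x)\le\omega M$, then \eqref{e:pi} gives $\pi\ge c(F(x)+\ell^{-2})$. Moreover, the sum of $\hat L(x)/M$ over these $M$ is at most $2\omega$. Hence
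\[
\sum_M\E_0\frac{(y_v^--\pi)^2}\pi\le\frac b{\ell^2}+c\,\omega\,\E_{\nu_{T-\xi}}\frac1{F+\ell^{-2}}=O(\omega\log\ell).
\]

\emph{Step 5: the second term.} Since $\pi\le2$,
\[
\E_0\min(\pi,y_0^++y_1^+)\le2\,\E_{\nu_T}\big[\min(2M/L,1)\,1\{M<\hat L/\omega\}\big].
\]
Summed over $M$, the integrand is at most $5+\log_2^+(\hat L/(\omega L))$. Since $\E_{\nu_T}[\hat L/L]=1$, its mean is $O(\log\ell)$. Substituting Steps 4 and 5 in \eqref{e:split} proves the lemma. \done

Dividing \eqref{e:rate} by $\ell$, we find that the strategy achieves $C_\infty-O(\ell^{-2}\log^3\ell)$. With $\ell=\lfloor cP\rfloor$, this gives the following result.

\begin{thm}\label{t:ach2}
If the gains have product form, then $\Delta(P)\le cP^{-2}\log^3P$ for all large $P$.
\end{thm}

\section{The Capacity near Its Limit}\label{s:cap}
\subsection{In the Wireless Mesh Network}
Let $d_{ij}=|z_i-z_j|$. For three routers, put $w_1=(d_{12}d_{13}/d_{23})^{1/2}$ and define $w_2,w_3$ symmetrically. Then $d_{ij}=w_iw_j$, so the gains always have product form.

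For four routers with $d_{12}d_{34}=d_{13}d_{24}=d_{14}d_{23}$, the same factorization holds with $w_4=d_{14}/w_1$. If these three products are not all equal, one of the minors in Theorem~\ref{t:gen} is nonzero. Theorems~\ref{t:gen}--\ref{t:ach2} now give the main result.

\begin{thm}\label{t:main}
Consider the network of Section~\ref{s:model}, with $K\ge2$ routers and a gateway or shadowed destination. The following bounds hold for all large $P$, with constants that depend on the gains.
\begin{enumerate}
\item If the placement is nondegenerate, then
\[
cP^{-K/(K-1)}\le C_\infty-C(P)\le c'P^{-K/(K-1)} .
\]
For $K\neq3$, this covers almost every placement.
\item If the gains have product form, then
\[
cP^{-2}\le C_\infty-C(P)\le c'P^{-2}\log^3P .
\]
For $K=3$, this covers every placement.
\item For $K=4$, the second case applies if $d_{12}d_{34}=d_{13}d_{24}=d_{14}d_{23}$, and the first case applies otherwise.
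\end{enumerate}
\end{thm}

For $K=2,3,4,5,6,\dots$, the generic exponents are thus $2,\,2,\,\frac43,\,\frac54,\,\frac65,\dots$. Four routers at the corners and center of an equilateral triangle have exponent $2$, whereas almost every perturbation of this placement has exponent $\frac43$.

\subsection{In the Mesh Network with a Wired Backbone}
Now suppose that router $j$ receives $Y_j=g_jX+Z_j$ and that the routers are joined by noiseless links. Link $e$ carries $c_e$ nats per source symbol in each direction. After the source has transmitted, the routers exchange messages on a fixed schedule with any finite number of rounds. One of the routers is the destination. Define
\[
\tau=\min_{\mathcal P}\ \frac1{|\mathcal P|-1}\sum_{e\text{ between classes of }\mathcal P}c_e ,
\]
where $\mathcal P$ runs over the partitions of the routers into at least two classes. By the theorem of Tutte and Nash-Williams \cite{tutte,nw}, $\tau$ is the largest total weight of spanning trees that can be packed fractionally within the capacities $c_e$.

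For the converse, fix a minimizing partition and merge each class into one node. The observations of a class are equivalent to one observation of the form $gX+Z$, together with noise that is independent of everything else. Fix this extra noise at a value that does not increase the error probability. The result is a network with $|\mathcal P|$ nodes and the same $s$.

Repeat Section~\ref{s:upper} in this network, with $A_j=g_jY_j$, and with $F_j=\Pi_j$ equal to the messages that enter or leave node $j$. The steps that used the wireless channel change as follows.
\begin{itemize}
\item Fixing $\Pi_j$ restricts $(Y_j,\mathbf Y_{-j})$ to a product set, which gives the conditional independence. The bounds \eqref{e:swap} and \eqref{e:var} are immediate, and $H(\Pi|G_j,\mathbf Y_{-j})=0$. The conditional differential entropies are finite because $G_j$ takes finitely many values.
\item The incoming messages and $A_j$ determine $\Pi_j$. So \eqref{e:in} holds with $C_j$ equal to the total capacity into node $j$.
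\item Each message belongs to exactly two of the $\Pi_j$. So \eqref{e:bl} is Shearer's inequality.
\end{itemize}
Since $\sum_jC_j=2(|\mathcal P|-1)\tau$, inequality \eqref{e:final} becomes $\log(1/\delta)\le\tau+O(1)$.

For achievability, use the decoder of Section~\ref{s:list}. In Lemma~\ref{l:add}, take $q$ to be an integer and round each $\varphi(a_j)$ to an integer vector, so that $\sigma=K$ suffices. Add each coordinate modulo $q$ toward the root of a spanning tree, and send the total back. This is the usual reduce-then-broadcast procedure; see, for example, \cite{zs}. It costs $\log q$ nats in each direction on each edge of the tree.

Divide the coordinates among the trees of an optimal packing in proportion to their weights. Then $n\tau/\log q-O(1)$ additions are available. As $q$ can be arbitrarily large, the strategy is feasible when $\frac12\log\ell+O(1)\le\tau$. Taking $\ell=\lfloor ce^{2\tau}\rfloor$ completes the proof of our last theorem.

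\begin{thm}\label{t:wired}
Let $K\ge2$ routers, all of which hear the source and one of which is the destination, be joined by any wired backbone with symmetric link capacities. For all large $\tau$, the capacity $C$ satisfies
\[
c\,e^{-4\tau}\le C_\infty-C\le c'\tau^3e^{-4\tau},
\]
where the constants depend only on $g_1,\dots,g_K$.
\end{thm}

In a star whose links have capacity $C_0$, we have $\tau=C_0$. Sending quantized observations to the center leaves quantization noise of order $e^{-2C_0}$, and a gap of the same order. For any fixed number of routers, interaction thus reaches a prescribed small gap with asymptotically half the link rate.

\section{Conclusion}\label{s:con}
With a gateway or a shadowed destination, the routers of a mesh network approach the array capacity much faster than compress-forward suggests. For a generic placement with $K\neq3$, it is order-optimal to divide the codewords among the routers and deliver to each router the sufficient statistic of its own share. When one sum can be delivered to all routers at once, as it always can for three routers, they attain the best possible exponent by decoding together and refining a short list.

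We have not determined whether the factors $\log^3P$ and $\tau^3$ can be removed. For $K\ge5$, the exponent also remains open on the null set of placements that are degenerate and not of product form. Theorems~\ref{t:up1} and~\ref{t:ach1} place it between $K/(K-1)$ and $2$.

\end{document}
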